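# Overselection Fits a Cox Process: Sharp Limits of Best-Subset Quasi-BIC with Gaussian Noise Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* The weighted quasi-Bayesian information criterion (WQBIC) is used to select covariates for clustered spatial point processes. We determine how many irrelevant covariates it tolerates when minimized over all models. The setting is an increasing domain of $N$ pixels, with given weights, ergodic counts, and $N^{\alpha}$ independent stationary Gaussian noise covariates. For $\alpha>1$, the minimized criterion equals, to first order, minus twice the maximized tempered log-likelihood of a log-Gaussian Cox process. This yields a critical exponent $\alpha_*>1$ at which consistency is lost. Below $\alpha_*$, sparsity is lost at $\alpha=1/(2\tau)$ and root-$N$ equivalence to the oracle estimate at $\alpha=1/2+1/(2\tau)$, where $\tau$ is an explicit variance ratio. For a homogeneous process with constant weights and white noise covariates, $\alpha_*=1+1/(2\tau)$. At $\alpha=3/2$, the unweighted criterion reproduces the exact Cox likelihood. If that model is correct and identifiable, the falsely selected covariates consistently estimate the pair correlation function.

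*Key words and phrases:* Information criterion, log-Gaussian Cox process, lower bound, oracle property, variable selection, weighted estimating equations.

## 1. Introduction

Intensity models for clustered point patterns are often chosen from long lists of covariates. In a forest inventory, for example, the candidates may include hundreds of mapped variables, few of which affect the species under study. Clustering leaves patches that no relevant covariate explains, and a search through many irrelevant maps will match some of them by chance. It is therefore of interest to know how long the list can be, and what is being fitted when it is too long.

Regression for such data is commonly based on the Poisson score (Waagepetersen (2007)) or a weighted version of it (Guan and Shen (2010)). Thurman, Fu, Guan and Zhu (2015) regularized both equations and proved consistency, sparsity, and asymptotic normality for a fixed number of covariates. They introduced WQBIC to choose among the fitted models, and left its selection consistency open. They also saw the unweighted method admit many noise covariates, and conjectured that these compensate for the neglected clustering. Choiruddin, Coeurjolly and Letué (2023) extended the oracle property of the adaptive Lasso, with deterministic tuning, to dimensions of smaller order than the fourth root of the expected number of events. Choiruddin, Coeurjolly and Waagepetersen (2021) derived information criteria for a fixed collection of models.

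In linear regression, the square root of the sample size is the familiar boundary for BIC (Chen and Chen (2008)), and Gao and Song (2010) gave consistent criteria for composite likelihoods. Fan and Zhou (2016) approximated the distribution of the best spurious fit by small subsets in generalized linear models. The subsets that arise below have size of order $N/\log N$. At that scale, the closest results concern sparse regression codes, which attain the Gaussian rate-distortion function under squared error (Venkataramanan and Tatikonda (2017)).

Here we show that, with sufficiently many Gaussian noise covariates, minimizing WQBIC over all models amounts to integrating out a Gaussian random field. This gives a precise version of the conjecture of Thurman et al. (2015). It also allows us to find, for this minimizer, the point at which each of their three asymptotic properties fails. The lower bounds concern the search over all models. The positive result on selection also covers any solution path that contains a sufficiently accurate fit of the true model.

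The main construction chooses covariates one at a time from fresh batches, as in the encoder of Venkataramanan, Sarkar and Tatikonda (2014). The choice is guided by a martingale, an idea suggested by stochastic control formulas for Gaussian integrals (Boué and Dupuis (1998); Lehec (2013)).

Section 2 states the model and Section 3 defines the criterion and the tempered likelihood. Section 4 contains the results, Section 5 an example, and Section 6 a discussion. All proofs are in the supplementary materials that follow the references.

## 2. Model

### 2.1. Point process and covariates

Divide the plane into unit pixels indexed by $i\in\mathbb Z^2$, on which covariates and weights are constant. Pixel $i$ has event count $Y_i$, weight $w_i$, and a vector $x_i\in\mathbb R^q$ consisting of a leading 1 and the relevant covariates. We observe a square $D$ of $N$ pixels containing $n$ events, and let $N\to\infty$. There are also $m$ families of noise covariates $z_{rj}$, $1\le r\le m$, $1\le j\le p$. The numbers $q$ and $m$ are fixed, and
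$$\log p/\log N\to\alpha\in[0,\infty).$$
We use the following conditions.

**(A.1)** The field $(Y_i,x_i,w_i)$ is stationary and ergodic. Given all the $x_j$ and $w_j$, the mean of $Y_i$ is $\lambda_i=\exp(x_i^T\beta^0)$. All moments of $Y_0$ are finite, and $E(Y_0-\lambda_0)^2>0$.

**(A.2)** The vector $x_0$ is bounded, $E(x_0x_0^T)$ is positive definite, and the slopes in $\beta^0$ are nonzero. The weights lie in a compact subset of $(0,\infty)$.

**(A.3)** The $z_{rj}$ are independent stationary Gaussian fields with mean 0 and variance 1, independent of $(Y,x,w)$. The correlation function $\gamma_r$ of family $r$ is absolutely summable and has a strictly positive spectral density.

No mixing rate is required of the point process. Let $X$ and $Z$ be the design matrices of the relevant and noise covariates on $D$, and let $\Gamma_r=(\gamma_r(i-j))_{i,j\in D}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

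### 2.2. Log-Gaussian Cox process

Let $\xi=(\xi_1,\dots,\xi_m)$ be standard normal in $(\mathbb R^N)^m$. For $\theta=(\beta,\sigma)\in\mathbb R^q\times[0,\infty)^m$, put
$$\eta_\theta(\xi)=X\beta+\sum_{r=1}^m\sigma_r\Gamma_r^{1/2}\xi_r. \tag{2.1}$$
Under the law $P_\theta$, given $X$ and $\xi$, the counts are independent Poisson variables with log means $\eta_\theta(\xi)$. This is the pixelwise log-Gaussian Cox process (Møller, Syversveen and Waagepetersen (1998)). Its pair correlation at lag $h$ is
$$g_\sigma(h)=\exp\Big\{\sum_r\sigma_r^2\gamma_r(h)\Big\}.$$
The data are assumed to follow this model only in Theorem 3.

## 3. Statistical Inference

### 3.1. Weighted quasi-BIC

For a vector $\eta$ of log intensities, the weighted quasi-log-likelihood is
$$\ell(\eta)=\sum_{i\in D}w_i(Y_i\eta_i-e^{\eta_i}).$$
Let $b=(b_1,\dots,b_m)$, with $b_r\in\mathbb R^p$, be the coefficients of the noise covariates. The criterion of Thurman et al. (2015) is
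$$\mathrm{WQBIC}(\beta,b)=-2\ell(X\beta+Zb)+e(\beta,b)\log n, \tag{3.1}$$
where $e(\beta,b)$ counts the nonzero coefficients other than the intercept.

Let $(\hat\beta,\hat b)$ minimize (3.1) over all coefficient vectors. We show that a minimizer exists with probability tending to 1. Put
$$\hat k=\|\hat b\|_0,\qquad \hat\sigma=(\|\hat b_1\|,\dots,\|\hat b_m\|),\qquad \hat\theta=(\hat\beta,\hat\sigma).$$
The oracle estimate $\tilde\beta$ maximizes $\ell(X\beta)$, and $\tilde\ell=\ell(X\tilde\beta)$.

With $R_i^0=w_i(Y_i-\lambda_i)$ and $A=E(w_0\lambda_0)$, define
$$\tau_r=A^{-1}\sum_h\gamma_r(h)E(R^0_0R^0_h),\qquad \tau=\max_r\tau_r. \tag{3.2}$$
Thus $\tau_r$ is the limiting ratio of the variance of the score of a noise covariate to its sensitivity. It is positive by (A.1) and (A.3).

For a Cox process and $w\equiv1$, we have $\tau\ge1$, because the covariance matrix of the counts dominates $\mathrm{diag}(\lambda_i)$. Suppose instead that, given $(x,w)$, the intensity is constant on pixels and the pair correlation is a fixed translation invariant function $g\ge1$ with $g-1$ integrable. Since $|\gamma_r|\le1$, the Cauchy–Schwarz inequality gives
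$$A\tau\le E\Big[w_0^2\lambda_0\Big\{1+\lambda_0\int(g-1)\Big\}\Big].$$
Hence $\tau\le1$ for $w_i=\{1+\lambda_i\int(g-1)\}^{-1}$, the population form of the weights of Guan and Shen (2010).

### 3.2. Tempered Cox likelihood

Let $E_\xi$ denote integration over $\xi$ alone. For $t>0$, define
$$L_t(\theta)=t^{-1}\log E_\xi\exp\{t\,\ell(\eta_\theta(\xi))\}. \tag{3.3}$$
When $w\equiv1$, $L_1$ is the exact log-likelihood of $P_\theta$, up to a term free of $\theta$.

The gain per pixel from allowing a Gaussian field is
$$\Delta(t)=N^{-1}\Big\{\sup_\theta L_t(\theta)-\tilde\ell\Big\},$$
which is nonnegative and nondecreasing in $t$. Set
$$t_*=\sup\{t>0:\Delta(t)\to0\text{ in probability}\},\qquad \alpha_*=1+t_*/2. \tag{3.4}$$
We compare (3.3) with the profile criterion
$$Q(\beta,\sigma)=\max\Big\{\ell(X\beta+Zb)-\tfrac12\|b\|_0\log n:\ \|b_r\|=\sigma_r\text{ for all }r\Big\}.$$

## 4. Asymptotic Properties

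**Theorem 1.** *Assume (A.1)–(A.3). Let $\alpha>1$ and $t=2(\alpha-1)$. For every compact set $\Theta$,*
$$\sup_{\theta\in\Theta}|Q(\theta)-L_t(\theta)|=o_p(N).$$
*Moreover,*
$$\min\mathrm{WQBIC}=-2\sup_\theta L_t(\theta)+o_p(N),\qquad L_t(\hat\theta)=\sup_\theta L_t(\theta)-o_p(N).$$

Thus a criterion that contains no latent field behaves as a marginal likelihood. The number of noise covariates enters only through $t$.

**Proposition 1.** *Under (A.1)–(A.3),*
$$1<\alpha_*\le1+1/(2\tau).$$
*Suppose in addition that $q=m=1$, the weight $w$ is constant, and the noise covariates are white noise. Then $\tau=w\,\mathrm{Var}(Y_0)/E(Y_0)$ and $\alpha_*=1+1/(2\tau)$.*

**Theorem 2.** *Assume (A.1)–(A.3), and let $\nu=\alpha-1/(2\tau)$.*

(a) *If $\alpha<\alpha_*$, then $\|\hat\beta-\beta^0\|+\|\hat b\|\to0$ in probability. If $\alpha>\alpha_*$, then $\|\hat b\|$ does not tend to 0 in probability. If $\nu>1$, then $\|\hat b\|$ and $\hat k\log N/N$ lie between positive constants with probability tending to 1.*

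(b) *Let $\alpha<\alpha_*$. If $\nu<0$, then $P(\hat\beta=\tilde\beta,\ \hat b=0)\to1$. If $\nu>0$, then $\hat k=N^{\nu+o_p(1)}$.*

(c) *If $\alpha<\alpha_*$ and $\nu>0$, then*
$$\|\hat\beta-\tilde\beta\|=N^{\nu-1+o_p(1)}.$$
*In particular, $N^{1/2}\|\hat\beta-\tilde\beta\|$ tends in probability to 0 if $\nu<1/2$, and to infinity if $\nu>1/2$.*

The three parts correspond to the three parts of Theorem 1 of Thurman et al. (2015). Part (a) locates the end of consistency, and part (b) the end of sparsity. By part (c), $\hat\beta$ inherits a root-$N$ central limit theorem from the oracle estimate when $\nu<1/2$, and loses it when $\nu>1/2$. For unweighted fitting of a Cox process, $\tau\ge1$, so both of these explicit thresholds lie below $\alpha_*$.

**Corollary 1.** *Assume (A.1)–(A.3) and $\alpha<\min\{1/(2\tau),\alpha_*\}$. Suppose that a data-dependent set of coefficient vectors contains a point $(\beta',0)$ with $\ell(X\beta')\ge\tilde\ell-o_p(\log N)$. Then, with probability tending to 1, every minimizer of WQBIC over this set selects exactly the relevant covariates.*

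For the population Guan–Shen weights in Section 3.1, the corollary covers every $\alpha<1/2$, however strong the clustering. The last result shows what the falsely selected covariates can estimate.

**Theorem 3.** *Assume (A.1)–(A.3), $w\equiv1$, and $\alpha=3/2$. Suppose that the counts, given $X$, have law $P_{\theta^*}$ with $\theta^*=(\beta^*,\sigma^*)$, and that $\gamma_1,\dots,\gamma_m$ are linearly independent. Then, in probability,*
$$\hat\theta\to\theta^*\qquad\text{and}\qquad \sup_h\Big|\exp\Big\{\sum_r\|\hat b_r\|^2\gamma_r(h)\Big\}-g_{\sigma^*}(h)\Big|\to0.$$

Every noise covariate is independent of the point pattern, yet the fitted coefficients recover its pair correlation function. The slopes remain consistent. The fitted intercept converges to that of the conditional intensity, which is smaller than the intercept in $\beta^0$ by $\|\sigma^*\|^2/2$.

## 5. Example

Consider a stationary Thomas process with the most strongly clustered parameters in the simulations of Thurman et al. (2015). The parent intensity is $\kappa=5\times10^{-5}$, the dispersal scale is $\omega=10$, and the mean cluster size is 64. The pair correlation is
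$$g(u)=1+(4\pi\omega^2\kappa)^{-1}\exp\{-\|u\|^2/(4\omega^2)\}.$$
Counts in $5\times5$ pixels have mean $0.08$ and variance-to-mean ratio about $2.247$. The Guan–Shen weight is $1/65$. For white noise covariates, Proposition 1 and Theorem 2 give the exponents in Table 1.

Table 1. Values of $\alpha$ at which each property is lost.

| Weights | $\tau$ | Sparsity | Root-$N$ oracle equivalence | Consistency |
|---|---|---|---|---|
| Unweighted | 2.247 | 0.22 | 0.72 | 1.22 |
| Guan–Shen | 0.0346 | 14.46 | 14.96 | 15.46 |

If the covariates instead have exponential correlation with increasing range, $\tau$ approaches 65 without weights and 1 with them. The sparsity thresholds then approach $1/130$ and $1/2$. Weighting thus gives far more protection against white noise than against slowly varying maps.

## 6. Conclusions and Discussion

We have found how far consistency, sparsity, and oracle equivalence extend when WQBIC is minimized over all models with Gaussian noise covariates. Since $\tau>0$, no weights satisfying (A.2) preserve consistency under every polynomial growth rate. Nor does any fixed multiple of the penalty, which is equivalent to rescaling the weights. Beyond the consistency threshold, the noise covariates act as a Gaussian random effect.

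Several questions remain. An adaptive Lasso path may never visit the models responsible for our lower bounds. We have not treated estimated weights, mutually dependent or non-Gaussian noise covariates, or the boundary values of $\alpha$. We also have no closed form for $\alpha_*$ in general. Finally, Theorem 3 explains overselection but does not offer a practical way to fit a Cox process.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **26**, 1641-1659.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759-771.

Choiruddin, A., Coeurjolly, J.-F. and Letué, F. (2023). Adaptive lasso and Dantzig selector for spatial point processes intensity estimation. *Bernoulli* **29**, 1849-1876.

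Choiruddin, A., Coeurjolly, J.-F. and Waagepetersen, R. (2021). Information criteria for inhomogeneous spatial point processes. *Austral. N. Z. J. Statist.* **63**, 119-143.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* **17**. arXiv:1512.01617.

Gao, X. and Song, P. X.-K. (2010). Composite likelihood Bayesian information criteria for model selection in high-dimensional data. *J. Amer. Statist. Assoc.* **105**, 1531-1540.

Guan, Y. and Shen, Y. (2010). A weighted estimating equation approach for inhomogeneous spatial point processes. *Biometrika* **97**, 867-880.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885-899.

Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.* **5**, 79-87.

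Møller, J., Syversveen, A. R. and Waagepetersen, R. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* **25**, 451-482.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Thurman, A. L., Fu, R., Guan, Y. and Zhu, J. (2015). Regularized estimating equations for model selection of clustered spatial point processes. *Statist. Sinica* **25**, 173-188.

Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60**, 3265-3278.

Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Trans. Inform. Theory* **63**, 5228-5243.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Waagepetersen, R. (2007). An estimating function approach to inference for inhomogeneous Neyman-Scott processes. *Biometrics* **63**, 252-258.

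# Supplementary Materials

Throughout, "w.h.p." means with probability tending to 1. Positive constants $c,C$ do not depend on $N$ and may change from line to line. Calculations involving $Z$ or $\xi$ are conditional on $(Y,x,w)$, except in the proof of Theorem 3.

## S1. Preliminaries

We use three standard facts (Boucheron, Lugosi and Massart (2013); Vershynin (2018)).

- An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.
- The norm of an $N\times k$ standard normal matrix exceeds $\sqrt N+\sqrt k+u$ with probability at most $e^{-u^2/2}$.
- For $\epsilon<1$, the unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$.

Also, a change of measure and Jensen's inequality give, for any fixed vector $a$,
$$\log E_\xi e^{\phi(\xi)}\ge E_\xi\phi(\xi+a)-\|a\|^2/2. \tag{S.1}$$

Put $v_i=w_i\exp(x_i^T\tilde\beta)$ and $R_i=w_iY_i-v_i$, so that $X^TR=0$. With $\psi(u)=e^u-1-u$ and $\Psi(d)=\sum_iv_i\psi(d_i)$,
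$$\ell(X\tilde\beta+d)-\tilde\ell=R^Td-\Psi(d). \tag{S.2}$$
The eigenvalues of $\Gamma_r$ lie in $[c,C]$, and its absolute row sums are bounded. The ergodic theorem and concavity give $\tilde\beta\to\beta^0$. Applying the mean ergodic theorem at each lag, and using the summability of $\gamma_r$, we obtain in probability
$$N^{-1}\sum_i v_i\to A,\qquad N^{-1}R^T\Gamma_rR\to A\tau_r,\qquad N^{-1}R^T\Gamma_rv\to0. \tag{S.3}$$
The moment condition gives $\|R\|_\infty=o_p(N^\epsilon)$ for every $\epsilon>0$.

Let $\ell_{\rm sat}=\sup_\eta\ell(\eta)$ and $I=\{i:Y_i\ge1\}$. W.h.p.,
$$c\le v_i\le C,\qquad |\log n-\log N|\le C,\qquad |\tilde\ell|+|\ell_{\rm sat}|\le CN.$$
Since $P(Y_0\ge1\mid x_0)>0$, we also have w.h.p. $|I|\ge cN$ and $\sum_I|x_i^T\beta|\ge cN\|\beta\|$ for all $\beta$.

For fixed $K$, w.h.p. every $\eta$ with $\ell(\eta)\ge-KN$ satisfies
$$\sum_I|\eta_i|+\sum_De^{\eta_i}\le CN,\qquad |\ell(\eta+d)-\ell(\eta)|\le CN\|d\|_\infty\ \text{ if }\|d\|_\infty\le1. \tag{S.4}$$
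The first bound follows from $\psi(u)\ge|u|-1$ and the inequalities
$$\ell_{\rm sat}-\ell(\eta)\ge\sum_Iw_i\psi(\eta_i-\log Y_i),\qquad \ell(\eta)+\tfrac12\sum_D w_ie^{\eta_i}\le\ell_{\rm sat}+(\log2)\sum_D w_iY_i.$$
The second bound follows from the first.

Write the $r$th block of $Z$ as $\Gamma_r^{1/2}G_r$, where the $G_r$ are independent $N\times p$ standard normal matrices. Put $Gu=(G_1u_1,\dots,G_mu_m)$. There are at most $e^{CN}$ supports of size at most $KN/\log N$. Hence, w.h.p.,
$$\|Gu\|+\|Zu\|\le C\sqrt N\|u\|\quad\text{whenever }\|u\|_0\le KN/\log N. \tag{S.5}$$

**Lemma S1.** *For every $K$ there is $a>0$ such that, w.h.p.,*

(i) *$P_\xi\{\sum_I|\eta_\theta(\xi)_i|\le aN\|\theta\|\}\le e^{-KN}$ for every $\theta\ne0$;*

(ii) *$\sum_I|(X\beta+Zb)_i|\ge aN\|(\beta,b)\|$ for all $\beta$ and all $b$ with $\|b\|_0\le KN/\log N$.*

*Proof.* For (i), we may take $\|\theta\|=1$. If $\|\sigma\|\le s_0\le1/2$ and $a$ is small, the lower bound on $\sum_I|x_i^T\beta|$ shows that the event requires $\|\xi\|\ge c\sqrt N/s_0$. Fix $s_0$ so that this has probability at most $e^{-KN}$.

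If $\|\sigma\|>s_0$, the density of $(\eta_\theta(\xi)_i)_{i\in I}$ is at most $(C/s_0)^{|I|}$. The $\ell_1$ ball of radius $aN$ has volume $(2aN)^{|I|}/|I|!\le(Ca)^{|I|}$. Taking $a$ small proves (i).

For a fixed unit vector $(\beta,b)$, the vector $X\beta+Zb$ has the law of $\eta_\theta(\xi)$ for a unit $\theta$. For each fixed $\epsilon$, the $\epsilon$-nets of the unit spheres on all allowed supports have at most $e^{(\alpha K+1)N}$ points for large $N$. Apply (i) at these points with $\alpha K+2$ in place of $K$. By (S.5), moving to a net point changes the sum by at most $C\epsilon N$. Taking $\epsilon$ small and halving $a$ proves (ii). ∎

The lemma has three consequences.

First, any $(\beta,b)$ whose criterion is at most that of $(\tilde\beta,0)$ has $\ell\ge-CN$ and $\|b\|_0\le CN/\log N$. By (S.4) and (ii), its norm is bounded. The criterion is lower semicontinuous, so w.h.p. a minimizer exists and
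$$\|\hat\theta\|\le C,\qquad \hat k\le CN/\log N. \tag{S.6}$$

Second, (S.4) and (i) show that, for any $K$, outside a fixed ball
$$e^{tL_t(\theta)}\le e^{t(\tilde\ell-N)}+e^{t\ell_{\rm sat}-KN}.$$
For large $K$ this is less than $e^{t\tilde\ell}$. Thus, w.h.p., the continuous function $L_t$ attains its supremum in a fixed compact set. By monotonicity in $t$, one set serves for all $t\le1$.

Third, $\psi(u)\ge\psi(-|u|)$, and $u\mapsto\psi(-u)$ is convex, increasing, and at least $\min(u,u^2)/3$ on $[0,\infty)$. By Jensen's inequality,
$$\sum_I|d_i|\ge aN\rho\quad\text{implies}\quad\Psi(d)\ge cN\min(\rho,\rho^2). \tag{S.7}$$

## S2. Proof of Theorem 1

The main step shows that a sparse combination of Gaussian vectors can attain a Gaussian integral, with a gain of $(\alpha-1)\log N$ for each vector used.

**Lemma S2.** *Fix $\alpha>1$ and $K,\delta>0$. Let $J=\lceil4N\log N\rceil$ and $s=(1-1/N)^J\le N^{-4}$. There is $\epsilon>0$ such that the following holds for large $N$. For every Borel $f:\mathbb R^N\to[0,1]$ with $Ef(\xi_1)\ge e^{-KN}$, with probability at least $1-Ne^{-N^\epsilon}$ there is $u\in\mathbb R^p$ such that $\|u\|^2=1-s$ and*
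$$\log E_\xi f(G_1u+\sqrt s\,\xi_1)\ge\log Ef(\xi_1)+(\alpha-1)\|u\|_0\log N-\delta N.$$

*Proof.* Take $0<\epsilon<(\alpha-1)/6$ and put $M=N^{\alpha-1-3\epsilon}$. Let
$$s_j=(1-1/N)^j,\qquad h_j(y)=Ef(y+\sqrt{s_j}\,\xi_1).$$
Let $S_j$ be a random walk whose increments $S_{j+1}-S_j$ are independent centered normal vectors with covariance $s_j/N$ times the identity. Then $H_j=h_j(S_j)$ is a martingale.

*Step 1: large jumps are rare.* Nelson's (1973) inequality states that, for $a>1$ and $0\le\rho\le1$, the operator $T_\rho\phi(y)=E\phi(\rho y+\sqrt{1-\rho^2}\,\xi_1)$ satisfies
$$\|T_\rho\phi\|_{L^a}\le\|\phi\|_{L^{1+\rho^2(a-1)}}$$
under the standard normal law. Apply it with $\rho^2=1/N$ and $\phi(y)=f(S_j+\sqrt{s_j}\,y)$. Since $0\le\phi\le1$,
$$\{E(H_{j+1}^a\mid S_j)\}^{1/a}\le H_j^{1-(a-1)/N}.$$
Take $a=1+1/\epsilon$. If $H_j\ge e^{-(K+2)N}$, the conditional $a$th moment of $H_{j+1}/H_j$ is bounded. Markov's inequality in that case, and the martingale property otherwise, give
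$$E\big(H_{j+1}1\{H_{j+1}>N^\epsilon H_j\}\mid S_j\big)\le CH_j/N+e^{-(K+2)N}. \tag{S.8}$$

*Step 2: one useful move.* Start the walk at $S_j=y$, where $j<J$ and $h=h_j(y)\ge e^{-(K+1)N}$. Put $B=\min(\lceil\log^3N\rceil,J-j)$. Let $T$ be the first $l\in\{1,\dots,B\}$ with $H_{j+l}\ge Mh$, and let $T=B$ if there is none. Then $EH_{j+T}=h$.

The event $H_{j+T}>N^\epsilon Mh$ requires a jump of the kind in (S.8). Its contribution to $EH_{j+T}$ is therefore at most
$$B\{Ch/N+e^{-(K+2)N}\}\le h/4.$$
The event $H_{j+T}<h/2$ contributes at most $h/2$. Hence
$$P(H_{j+T}\ge h/2)\ge(4N^\epsilon M)^{-1}.$$
It follows that one of the $B+1$ events
$$\{H_{j+l}\ge Mh\},\quad1\le l\le B,\qquad\text{or}\qquad\{H_{j+B}\ge h/2\}$$
has probability at least $\{4(B+1)N^\epsilon M\}^{-1}$. Choose the first such event. Call it a *gain* of length $l$ in the former case and a *wait* of length $l=B$ in the latter. It depends only on the single standard normal vector $(S_{j+l}-y)/\sqrt{s_j-s_{j+l}}$.

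*Step 3: making the moves with columns.* Form $N$ disjoint batches of $\lfloor p/N\rfloor$ columns of $G_1$. Start from $(j,y)=(0,0)$. At each move, search a fresh batch for a column $\zeta$ that realizes the event chosen in Step 2, and update
$$(j,y)\ \longmapsto\ (j+l,\ y+\sqrt{s_j-s_{j+l}}\,\zeta).$$
Stop when $j=J$. Since $\lfloor p/N\rfloor=N^{\alpha-1+o(1)}$, a search fails with conditional probability at most $e^{-N^\epsilon}$.

After $k_0$ waits and $k_1$ gains,
$$k_0\le1+J/\log^3N,\qquad 1\ge h_j(y)\ge h_0(0)M^{k_1}2^{-k_0}.$$
Thus the condition $h_j(y)\ge e^{-(K+1)N}$ persists, and $k_1\log M\le(K+1)N$. In particular, fewer than $N$ batches are needed.

At the end, $y=G_1u$ with $\|u\|^2=1-s$ and $\|u\|_0=k_0+k_1$. Since $k_0\log N=o(N)$,
$$\log h_J(y)\ge\log h_0(0)+(\alpha-1)\|u\|_0\log N-\frac{6\epsilon(K+1)}{\alpha-1}N-o(N).$$
Taking $\epsilon$ small completes the proof. ∎

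*Reduction to a grid.* Write $F_\theta(\xi)=\ell(\eta_\theta(\xi))$. By Jensen's inequality, $L_t(\theta)\ge E_\xi F_\theta(\xi)\ge-CN$ on $\Theta$. Since $P(\|\xi\|>N)\le e^{-cN^2}$, the set
$$\{\|\xi\|\le N,\ F_\theta(\xi)\ge L_t(\theta)-N\}$$
carries at least half of the integral in (3.3). Using (S.4) on this set, and then interchanging $\theta$ and $\theta'$, gives
$$|L_t(\theta)-L_t(\theta')|\le C\quad\text{for }\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le N^{-2}. \tag{S.9}$$
Fix an $N^{-2}$-net $\Theta_N\subset\Theta$ of polynomial size.

*Lower bound for $Q$.* For $\theta\in\Theta_N$, take $f=\exp\{t(F_\theta-\ell_{\rm sat})\}$. Apply Lemma S2 to its $m$ arguments in turn. At stage $r$, the earlier arguments are $G_ju_j+\sqrt s\,\xi_j$, the later ones are $\xi_j$, and all these $\xi_j$ are integrated out. The resulting function is independent of $G_r$ and has integral at least $e^{-CN}$. Since $\alpha-1=t/2$, w.h.p. each $\theta\in\Theta_N$ has a vector $u$ with
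$$\log E_\xi f(Gu+\sqrt s\,\xi)\ge t\{L_t(\theta)-\ell_{\rm sat}+\tfrac12\|u\|_0\log N\}-m\delta N.$$
As $f\le1$, we have $\|u\|_0\le CN/\log N$. The expectation is at least $e^{-CN}$, so the integrand reaches half of it at some $\xi^0$ with $\|\xi^0\|\le N$.

The blocks of $\bar u=u/\sqrt{1-s}$ are unit vectors, and (S.5) gives
$$\|G\bar u-Gu-\sqrt s\,\xi^0\|\le2/N.$$
Let $\theta'=(\beta',\sigma')\in\Theta$ be within $N^{-2}$ of $\theta$, and use $b_r=\sigma'_r\bar u_r$ in the definition of $Q$. By (S.4) and (S.9),
$$Q(\theta')\ge L_t(\theta')-m\delta N/t-o(N).$$
Since $\delta$ is arbitrary, this is the required lower bound.

*Upper bound for $Q$.* Fix $\epsilon\in(0,1)$ and put $\rho=\sqrt{1-\epsilon^2}$. Define
$$W_\theta(y)=\log E_\xi\exp\{tF_\theta(\rho y+\epsilon\xi)\}.$$
If $u$ is fixed and has unit blocks, then $Gu$ is standard normal, so $Ee^{W_\theta(Gu)}=e^{tL_t(\theta)}$.

On each support of size $k$, take $\epsilon^2$-nets of the unit spheres of the $m$ blocks. For fixed $K$, uniformly in $k\le KN/\log N$, the total number of net points is at most
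$$(emp/k)^k(3/\epsilon^2)^k=\exp\{\tfrac t2k\log N+o(N)\}.$$
By Markov's inequality and a union bound, w.h.p.
$$W_\theta(Gu')\le tL_t(\theta)+\tfrac t2k\log N+\epsilon N \tag{S.10}$$
for all such $k$, all corresponding net points $u'$, and all $\theta\in\Theta_N$.

Let $b$ attain $Q(\theta)$. Write $b_r=\sigma_ru_r$ with unit $u_r$, taking a coordinate vector if $\sigma_r=0$, and put $k=\|u\|_0\le\|b\|_0+m$. The lower bound gives $Q(\theta)\ge-CN$. Hence $k\le KN/\log N$ for a fixed $K$, and $F_\theta(Gu)\ge-CN$. By (S.4), (S.5) and (S.9), we may move $\theta$ to $\Theta_N$ at a cost of $O(1)$.

Let $u'$ be the net point nearest to $u$. Applying (S.1) with the shift $\rho G(u-u')/\epsilon$ gives
$$W_\theta(Gu')\ge tE_\xi F_\theta(\rho Gu+\epsilon\xi)-C\epsilon^2N.$$
By concavity,
$$F_\theta(\rho Gu)\ge\rho F_\theta(Gu)+(1-\rho)F_\theta(0)\ge F_\theta(Gu)-C\epsilon^2N.$$
Thus (S.4) applies to $\eta=\eta_\theta(\rho Gu)$, and
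$$E_\xi F_\theta(\rho Gu+\epsilon\xi)=F_\theta(\rho Gu)-(e^{\epsilon^2\|\sigma\|^2/2}-1)\sum_iw_ie^{\eta_i}\ge F_\theta(Gu)-C\epsilon^2N.$$
With (S.10), this yields $Q\le L_t+C\epsilon N$ on $\Theta$, where $C$ does not depend on $\epsilon$.

This proves the first assertion. W.h.p., $\hat\theta$ and a maximizer of $L_t$ lie in a fixed compact set. Since $0\le e(\beta,b)-\|b\|_0<q$, the other two assertions follow. ∎

## S3. Proof of Proposition 1

*Positivity of $t_*$.* Let $t\le1$, and let $\theta=(\tilde\beta+\delta,\sigma)$ lie in the compact set found in Section S1. Put $\rho=\|(\delta,\sigma)\|\le C$ and $d=\eta_{(\delta,\sigma)}(\xi)$. Then $R^Td$ is centered normal with variance at most $CN\rho^2$. By Lemma S1(i) and (S.7), $\Psi(d)\ge cN\rho^2$ outside an event of probability $e^{-N}$. The Cauchy–Schwarz inequality and (S.2) give
$$e^{t\{L_t(\theta)-\tilde\ell\}}\le e^{Ct^2N\rho^2}\big(e^{-2ctN\rho^2}+e^{-N}\big)^{1/2}.$$
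For a sufficiently small fixed $t$, this is at most $\sqrt2$. Hence $t_*>0$.

*The bound $t_*\le1/\tau$.* Let $t\tau>1$, choose $r$ with $\tau_r=\tau$, and put $R'_i=R^0_i1\{|R_i^0|\le K\}$. Take $\beta=\tilde\beta$, $\sigma_r^2=s$, and all other components of $\sigma$ equal to 0. Apply (S.1), shifting $\xi_r$ by $t\sqrt s\,\Gamma_r^{1/2}R'$. With $a=ts\Gamma_rR'$,
$$L_t(\theta)-\tilde\ell\ge R^Ta-\sum_iv_i(e^{s/2+a_i}-1-a_i)-\frac{ts}2R'^T\Gamma_rR'.$$
Since $\|a\|_\infty\le CKs$, the right side equals
$$\frac s2\Big\{tR^T\Gamma_rR-t(R-R')^T\Gamma_r(R-R')-\sum_iv_i\Big\}+O(s^2N).$$
Choose $K$ large and then $s$ small. By (S.3),
$$t\tau>1\quad\text{implies}\quad\Delta(t)\ge c\ \text{ w.h.p.} \tag{S.11}$$

The case of equality uses the next lemma. It is a lognormal analogue of the overdispersion criterion for the negative binomial likelihood (Levin and Reeds (1977)), and it allows noninteger data.

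**Lemma S3.** *Let $y\ge0$ be a random variable with finite support, $Ey>0$, and $\mathrm{Var}(y)\le Ey$. Let $\phi_{a,s}$ be the normal density with mean $a$ and variance $s$. Then*
$$(a,s)\longmapsto E\log\int\exp(y\eta-e^\eta)\phi_{a,s}(\eta)\,d\eta$$
*has no stationary point with $s>0$.*

*Proof.* We first show that every smooth, strictly increasing, concave $f$ with $f(0)=0$ satisfies
$$\mathrm{Var}f(y)\le f(1)Ef(y). \tag{S.12}$$
On a bounded interval containing 1 and the support of $y$, the function $f/f(1)$ is a mixture of the functions $\min(y,u)/\min(1,u)$, $u>0$. Variance minus mean is a convex functional of a random variable, so it suffices to treat these functions.

For $u\le1$ the values lie in $[0,1]$, and the claim is clear. For $u>1$, put $y_1=\min(y,u)$ and $y_2=y-y_1$. If $u-Ey_1\le1$, then
$$\mathrm{Var}(y_1)\le(u-Ey_1)Ey_1\le Ey_1.$$
Otherwise $\mathrm{Cov}(y_1,y_2)=(u-Ey_1)Ey_2\ge Ey_2$, and
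$$\mathrm{Var}(y_1)\le\mathrm{Var}(y)-2Ey_2\le Ey_1.$$
This proves (S.12).

Let $\langle\cdot\rangle_y$ denote the mean under the density proportional to $e^{-U}$, where $U(\eta)=e^\eta-y\eta+(\eta-a)^2/(2s)$. Let $\mu_2$ and $\mu_3$ be its second and third central moments. With $\zeta=\eta-\langle\eta\rangle_y$, the polynomial
$$\Pi=\zeta^2-(\mu_3/\mu_2)\zeta-\mu_2$$
is orthogonal to affine functions and has two distinct real roots. Since $U'$ is strictly convex, subtracting its chord through these roots shows that $\langle\Pi U'\rangle_y>0$. Integration by parts gives $\langle\Pi U'\rangle_y=-\mu_3/\mu_2$. Thus $\mu_3<0$.

Put $\chi(y)=\langle\eta-a\rangle_y/s$. Then $\chi'=\mu_2/s>0$ and $\chi''=\mu_3/s<0$. Since $\langle U'\rangle_y=0$, the function $\Lambda(y)=\langle e^\eta\rangle_y$ equals $y-\chi(y)$ and is strictly convex.

At a stationary point, differentiation in $a$ and $s$ gives
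$$E\chi(y)=0,\qquad sE\chi(y)^2=E\{1-\chi'(y)\}=E\Lambda'(y).$$
Let $f=\chi-\chi(0)$, so that $Ef(y)=\Lambda(0)$. Also,
$$\Lambda'(0)=\Lambda(0)(\langle\eta\rangle_1-\langle\eta\rangle_0)=s\Lambda(0)f(1).$$
Therefore
$$\mathrm{Var}f(y)=E\Lambda'(y)/s>\Lambda'(0)/s=f(1)Ef(y),$$
contradicting (S.12). ∎

*The case of equality.* Under the additional assumptions, (3.2) gives the stated value of $\tau$, and the integral in (3.3) factorizes over pixels. Up to a term free of $\theta$, $tL_t/N$ is the function in Lemma S3 with $a=\beta+\log(tw)$ and $s=\sigma^2$. Here $y$ has the empirical distribution of the $twY_i$, whose variance-to-mean ratio tends to $t\tau$.

If $t\tau<1$, then w.h.p. the maximum of $L_t$ is attained, and the lemma forces $\sigma=0$ there. Thus $\Delta(t)=0$ w.h.p., and $t_*=1/\tau$. ∎

## S4. Proofs of Theorem 2 and Corollary 1

**Lemma S4.** *Let $y\in\mathbb R^N$ be a function of $(Y,x,w)$, and let $V(y)=\max_ry^T\Gamma_ry$. For each $\epsilon>0$, w.h.p. every $b$ with $k=\|b\|_0\ge1$ satisfies*
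$$(y^TZb)^2\le\|b\|^2V(y)\,k\{2\log(p/k)+\epsilon\log N\}.$$

*Proof.* The entries of $Z^Ty$ are independent centered normal variables with variances at most $V(y)$. Chernoff's inequality gives
$$P(\chi_k^2\ge u)\le(\log N)^{k/2}\exp\{-(1-1/\log N)u/2\}.$$
Take $u=k\{2\log(p/k)+\epsilon\log N\}$ and sum over supports. The total is at most
$$\sum_{k\ge1}\big(CN^{-\epsilon/2}\sqrt{\log N}\big)^k\to0.$$
Now apply the Cauchy–Schwarz inequality on the support of $b$. ∎

In particular, for such a vector with $\|y\|\le C\sqrt N$, w.h.p.
$$|y^TZb|\le C\|b\|\sqrt{N\|b\|_0\log N}\quad\text{for all }b. \tag{S.13}$$

**Lemma S5.** *Let $k_N\log N=o(N)$ and $\rho_N\to0$. Uniformly over $\|b\|_0\le k_N$,*
$$\sum_iv_i(Zb)_i^2=\{1+o_p(1)\}NA\|b\|^2.$$
*Uniformly over $\|b\|_0\le k_N$ and $\|(\delta,b)\|\le\rho_N$,*
$$\Psi(X\delta+Zb)\ge\{1-o_p(1)\}NA\|b\|^2/2.$$

*Proof.* For a unit vector $(\delta,b)$ and $K\in[1,\infty]$, put $d=X\delta+Zb$ and
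$$S_K=\Big\{\sum_iv_i\min(d_i^2,K^2)\Big\}^{1/2}.$$
This is a $C$-Lipschitz function of $G$. It therefore differs from $(ES_K^2)^{1/2}$ by more than $\epsilon\sqrt N$ with probability at most $2e^{-c\epsilon^2N}$, for large $N$.

On each support, both quantities are $C\sqrt N$-Lipschitz in $(\delta,b)$, using (S.5) for the first. The $\epsilon$-nets on all supports have $e^{o(N)}$ points. Hence, uniformly,
$$S_K=(ES_K^2)^{1/2}+o_p(\sqrt N).$$
Moreover,
$$ES_\infty^2=\sum_iv_i\{(x_i^T\delta)^2+\|b\|^2\}\ge cN,\qquad ES_K^2\ge ES_\infty^2-CN/K^2.$$
Taking $K=\infty$ and $\delta=0$ proves the first claim. For the second, use $\Psi(\rho d)\ge e^{-\rho K}\rho^2S_K^2/2$ for $\rho\le\rho_N$, and let $N$ and then $K$ tend to infinity. ∎

*Proof of Theorem 2(a).* If $\alpha>1$ and $t=2(\alpha-1)$, then Theorem 1, (S.2) and (S.13) give
$$\Delta(t)-o_p(1)\le N^{-1}R^TZ\hat b\le C\|\hat b\|\sqrt{\hat k\log N/N}.$$
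Both factors on the right are bounded, by (S.6). The assertion for $\alpha>\alpha_*$ now follows from (3.4), and the assertion for $\nu>1$ from (S.11).

Let $\alpha<\alpha_*$. Choose $0<t<t'<t_*$ with $\alpha<1+t/2$, and put $\kappa=t/t'$. Add independent noise covariates to each family until the exponent is $1+t/2$, which can only increase the supremum below. Theorem 1 with weights $w/\kappa$ gives
$$\sup_{\beta,b}\Big\{\ell(X\beta+Zb)-\frac\kappa2\|b\|_0\log n\Big\}\le\sup_\theta L_{t'}(\theta)+o_p(N)=\tilde\ell+o_p(N).$$
Put $\hat\delta=\hat\beta-\tilde\beta$ and $\hat d=X\hat\delta+Z\hat b$. Comparison of the minimizer with $(\tilde\beta,0)$ gives
$$\ell(X\hat\beta+Z\hat b)-\tilde\ell=R^TZ\hat b-\Psi(\hat d)\ge\tfrac12(\hat k-q)\log n.$$
Since $\kappa<1$, the last two displays imply $\hat k\log N=o_p(N)$.

Let $\hat\rho=\|(\hat\delta,\hat b)\|$, which is bounded by (S.6). Lemma S1(ii), (S.7) and (S.13) yield
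$$cN\hat\rho^2\le\Psi(\hat d)\le C\hat\rho\sqrt{N\hat k\log N}+C\log N.$$
Thus $\hat\rho\to0$ in probability. ∎

*Proof of Theorem 2(b).* By (a), w.h.p. all slopes of $\hat\beta$ and $\tilde\beta$ are nonzero. The comparison above then sharpens to
$$R^TZ\hat b\ge\Psi(\hat d)+\tfrac12\hat k\log n.$$
Suppose $\hat k\ge1$. Combining this inequality with (S.13) and $\Psi(\hat d)\ge cN\|\hat b\|^2$ gives
$$N\|\hat b\|^2\asymp\Psi(\hat d)\asymp R^TZ\hat b\asymp\hat k\log N, \tag{S.14}$$
where $\asymp$ means that the ratios lie between positive constants w.h.p. Lemma S5 and the arithmetic-geometric mean inequality also give
$$R^TZ\hat b\ge\{1-o_p(1)\}\Omega,\qquad \Omega=\|\hat b\|\sqrt{NA\hat k\log N}. \tag{S.15}$$
Compare (S.15) with Lemma S4, using $V(R)=NA\{\tau+o_p(1)\}$. We obtain
$$\{1-o_p(1)\}\log N\le2\tau\log(p/\hat k),$$
that is, $\hat k\le N^{\nu+o_p(1)}$. If $\nu<0$, this forces $\hat k=0$ w.h.p., and then $\hat\beta=\tilde\beta$ by strict concavity.

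Now let $\nu>0$. Proposition 1 gives $\nu<1$. Fix $\nu'\in(0,\nu)$ and choose $\epsilon>0$ with $\alpha-(1+\epsilon)/(2\tau)>\nu'$. Take $r$ with $\tau_r=\tau$. The scores $\zeta_j=R^Tz_{rj}$ are independent centered normal variables with variance $V=R^T\Gamma_rR$. Each exceeds
$$u=\{(1+\epsilon)NA\log N\}^{1/2}$$
with probability $N^{-(1+\epsilon)/(2\tau)+o_p(1)}$. Thus w.h.p. at least $k=\lceil N^{\nu'}\rceil$ of them do so. Give the first $k$ such covariates the coefficient $u/(NA)$, and set all other entries of $b$ to 0.

Write $z_{rj}=\zeta_j\Gamma_rR/V+z_j^\perp$. The vectors $z_j^\perp$ are independent of each other and of all the scores, and their entries have variance at most 1. Since $\max_j|\zeta_j|=O_p(\sqrt{N\log N})$,
$$\|Zb\|_\infty=O_p\big\{(k\|R\|_\infty/N+\sqrt{k/N})\log N\big\}=o_p(1).$$
Lemma S5 therefore gives $\Psi(Zb)=\{1+o_p(1)\}ku^2/(2NA)$, while $R^TZb\ge ku^2/(NA)$. Hence, w.h.p.,
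$$\mathrm{WQBIC}(\tilde\beta,0)-\mathrm{WQBIC}(\tilde\beta,b)\ge\tfrac\epsilon2k\log N.$$
The minimizer improves on $(\tilde\beta,0)$ by at most $C\hat k\log N$, by (S.14). Thus $\hat k\ge cN^{\nu'}$ w.h.p. Since $\nu'<\nu$ is arbitrary, (b) follows. ∎

*Proof of Theorem 2(c).* No slope of $\hat\beta$ vanishes, so the score equation for $\beta$ holds at the minimizer:
$$-\sum_iv_ix_ix_i^T\hat\delta=\sum_iv_ix_i(Z\hat b)_i+\sum_iv_ix_i\psi(\hat d_i). \tag{S.16}$$
By (S.13) and (S.14), the right side has norm at most $C\hat k\log N$. Therefore $\|\hat\delta\|\le C\hat k\log N/N$.

The first coordinate of the right side is $v^TZ\hat b+\Psi(\hat d)$. We show that its two terms cannot cancel. For fixed $\kappa>0$, (S.3) gives
$$V(R-\kappa v)\le NA\{\tau+C\kappa^2+o_p(1)\}.$$
By (b), $2\log(p/\hat k)=\{1/\tau+o_p(1)\}\log N$. Lemma S4 thus implies
$$(R-\kappa v)^TZ\hat b\le\{1+C\kappa^2+o_p(1)\}\Omega.$$
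Subtracting this from (S.15) gives
$$v^TZ\hat b\ge-\{C\kappa+o_p(1)\}\Omega.$$
By (S.14), $\Omega\asymp\Psi(\hat d)\asymp\hat k\log N$. Taking $\kappa$ small shows that the first coordinate in (S.16) is at least $c\hat k\log N$ w.h.p. Hence $\|\hat\delta\|\asymp\hat k\log N/N$, and (c) follows from (b). ∎

*Proof of Corollary 1.* Replacing $w$ by $w/\kappa$ replaces $\tau$ by $\tau/\kappa$ and $t_*$ by $\kappa t_*$, and leaves $\tilde\beta$ unchanged. Choose $\kappa<1$ so close to 1 that the first case of Theorem 2(b) still applies. Then, w.h.p., for all $(\beta,b)$,
$$\mathrm{WQBIC}(\beta,b)-\mathrm{WQBIC}(\tilde\beta,0)\ge(1-\kappa)\{e(\beta,b)-q+1\}\log n.$$
So $(\beta',0)$ has a smaller criterion than every vector with $e(\beta,b)\ge q$.

A vector with $e(\beta,b)<q$ and the wrong support omits a relevant covariate. It therefore has $\rho=\|(\beta-\tilde\beta,b)\|\ge c$. By (S.2), (S.7) and (S.13),
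$$\ell(X\beta+Zb)-\tilde\ell\le C\rho\sqrt{N\log N}-cN\min(\rho,\rho^2)\le-cN,$$
which excludes it as well. ∎

## S5. Proof of Theorem 3

Here $t=1$. Take a compact $\Theta$ that contains $\theta^*$ and, w.h.p., $\hat\theta$. By Theorem 1, it suffices to show that $L_1(\theta)\le L_1(\theta^*)-cN$ w.h.p., uniformly over $\theta\in\Theta$ outside any fixed neighborhood of $\theta^*$.

Choose a finite set $\mathcal H$ of lags on which the $\gamma_r$ are linearly independent. Let $T$ be the vector with components
$$N^{-1}\sum_{i\in D}x_iY_i,\qquad N^{-1}\sum_{i,\,i+h\in D}Y_i(Y_{i+h}-1\{h=0\}),\quad h\in\mathcal H.$$
Put $\lambda_i(\theta)=\exp(x_i^T\beta+\|\sigma\|^2/2)$. By the ergodic theorem and equicontinuity, $E_\theta(T\mid X)$ converges uniformly on $\Theta$ to the continuous function $M(\theta)$ with components
$$E\{x_0\lambda_0(\theta)\},\qquad E\{\lambda_0(\theta)\lambda_h(\theta)\}g_\sigma(h),\quad h\in\mathcal H.$$

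The function $M$ is injective. Its first block determines $\beta+(\|\sigma\|^2/2,0,\dots,0)^T$, by strict convexity of $\beta\mapsto E\exp(x_0^T\beta)$. Its second block then determines $\sigma$. Thus, for $\epsilon>0$, there is $\delta>0$ such that $\|M(\theta)-M(\theta^*)\|\ge\delta$ whenever $\theta\in\Theta$ and $\|\theta-\theta^*\|\ge\epsilon$.

Form $T_K$ by replacing every count in $T$ by its minimum with $K$. The counts have uniformly bounded fourth moments on $\Theta$. We can therefore fix $K$ so that the conditional means of $T$ and $T_K$ differ by at most $\delta/8$ on $\Theta$.

Given $X$ and $\xi$, changing one count changes $T_K$ by at most $C/N$. By the bounded differences inequality, any fixed deviation from its conditional mean has probability at most $Ce^{-cN}$. That conditional mean has partial derivatives at most $C/N$ in the log intensities, because each Poisson probability $P(Y_i=j)$, $j<K$, has bounded derivative in $\eta_i$. It is therefore $CN^{-1/2}$-Lipschitz in $\xi$, and Gaussian concentration applies.

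It follows that, on a set of $X$ with probability tending to 1, the event $\mathcal A=\{\|T_K-M(\theta^*)\|\le\delta/2\}$ satisfies
$$P_{\theta^*}(\mathcal A)\to1,\qquad P_\theta(\mathcal A)\le e^{-cN}\quad\text{for }\theta\in\Theta,\ \|\theta-\theta^*\|\ge\epsilon.$$
Since $\exp\{L_1(\theta)-L_1(\theta^*)\}$ is the likelihood ratio, each such $\theta$ satisfies
$$P_{\theta^*}\{\mathcal A,\ L_1(\theta)\ge L_1(\theta^*)-cN/2\}\le e^{cN/2}P_\theta(\mathcal A)\le e^{-cN/2}.$$
A union bound over $\Theta_N$, followed by (S.9), gives w.h.p.
$$\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\ge2\epsilon}L_1(\theta)\le L_1(\theta^*)-cN/3.$$
Hence $\hat\theta\to\theta^*$ in probability. The convergence of the pair correlation is uniform in $h$ because $|\gamma_r(h)|\le1$. ∎
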